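# Sums of Squares on Unbounded Sublevel Sets: A Hilbert-Type Theorem for Unconstrained Polynomial Optimization without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming (SDP) hierarchy of Jeyakumar, Lasserre and Li, and its sparse version due to Jeyakumar, Kim, Lee and Li, add sublevel constraints on the objective and use coercivity to obtain compactness. We determine when coercivity can be dropped in unconstrained minimization. For even $d$, the dense hierarchy converges for every $n$-variate polynomial of degree at most $d$ that is bounded below if and only if $n\le 2$, $d=2$ or $(n,d)=(3,4)$. The infimum need not be attained. These are Hilbert's cases for forms, although our polynomials need not be homogeneous. In every other case there is a nonnegative polynomial for which all the relaxations are infeasible. For sums of nonnegative blocks, we also determine the degrees and the running intersection patterns, without nested blocks, for which the sparse hierarchy always converges.

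## 1 Introduction

Let $f$ be a polynomial on $\mathbb R^n$ with finite infimum $f^*$. It can happen that no shift $f-\mu$ is a sum of squares (SOS). Jeyakumar, Lasserre and Li [12] therefore choose a level $c>f^*$ and search for identities

$$f-\mu=\sigma_0+\bar\sigma\,(c-f),\qquad \sigma_0,\bar\sigma\ \text{SOS}.\tag{1.1}$$

Maximizing $\mu$ under increasing degree bounds gives an SDP hierarchy. Jeyakumar, Kim, Lee and Li [11] introduced a sparse version, with one sublevel constraint for each block of the objective. Both papers allow further constraints, and both argue by reduction to the compact case, through coercivity or an Archimedean condition.

The identity (1.1) is a valid certificate whether or not the set $\{f\le c\}$ is compact. This paper asks whether the hierarchies still converge when $f$ is only assumed to be bounded below. We answer this question for unconstrained problems, as follows.

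(1) We prove that every polynomial in two variables that is bounded below has a representation (1.1) for all $c$ and all $\mu<f^*$. We prove the same for polynomials of degree at most four in three variables. No condition at infinity is imposed.

(2) We show that the Motzkin form and the Choi–Lam quartic form have no representation (1.1), for any $c>0$ and any $\mu$.

(3) We deduce that the dense hierarchy converges for all polynomials that are bounded below, in $n$ variables and of degree at most $d$ with $d$ even, exactly when
$$n\le2,\qquad d=2,\qquad\text{or}\qquad (n,d)=(3,4).\tag{1.2}$$
By Hilbert's theorem [8], all nonnegative *polynomials* are SOS exactly when $n=1$, $d=2$ or $(n,d)=(2,4)$. Thus the sublevel constraint gains precisely one variable.

(4) We classify the sparse hierarchy for nonnegative blocks whose index sets are non-nested and satisfy the running intersection property. It always converges if and only if $d=2$, or the blocks are disjoint and each has a size allowed by (1.2).

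Several other hierarchies avoid coercivity. They add derivative constraints [6, 21], use denominators and perturbations [14], or homogenize the problem with perturbations or auxiliary variables [9]; see also [10]. The certificate (1.1) uses none of these devices, and less is known about it. The convex case is settled in [13]. Hà and Ho [5] obtain representations on unbounded sets under a nondegeneracy condition on Newton polyhedra. Schweighofer [21] obtains them for bounded polynomials with finitely many asymptotic values on the set, but on $\{f\le c\}$ the asymptotic values of $f$ can fill an interval. Our representation theorems need none of these hypotheses.

Working in a ring of bounded polynomials is a known idea [5, 21], and Plaumann and Scheiderer [18] describe such rings by completions of affine space. The difficulty is that the spectrum of such a ring could have real points at which $f<f^*$. Our main task is to rule these out. The negative examples adapt the zero counting that Blekherman, Kozhasov and Reznick [3] use to study forms with no SOS odd power.

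Section 2 lists the results that we quote. Section 3 proves the representation theorems, and Section 4 gives the polynomials with no representation. Section 5 classifies the convergence of the two hierarchies. Section 6 gives examples that delimit the results.

## 2 Preliminaries

We write $\mathbb R[\underline x]$ for the real polynomials in $x=(x_1,\dots,x_n)$ and $\Sigma^2[\underline x]$ for the SOS polynomials. We put $f^*=\inf_{\mathbb R^n}f$ and
$$\mathbf M(c-f)=\Sigma^2[\underline x]+(c-f)\,\Sigma^2[\underline x].$$
A variety or morphism is called *real* if it is defined over $\mathbb R$. The sets $U(\mathbb R)$ and $U(\mathbb C)$ carry the Euclidean topology. If $U$ is smooth and irreducible and contains the affine space $\mathbb A^n$ as an open subset, then $\mathbb R^n$ is dense in $U(\mathbb R)$.

**Lemma 2.1. (Nonnegative forms that are SOS)**

(i) [8] *A nonnegative form of degree $d$ in $n$ variables is SOS if (1.2) holds.*

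(ii) [4] *A nonnegative quartic form in four variables with infinitely many zeros in $\mathbb P^3(\mathbb R)$ is SOS.*

**Lemma 2.2. (Schmüdgen's Positivstellensatz [20])** *Let $B$ be a finitely generated $\mathbb R$-algebra, let $W=\operatorname{Spec}B$, and let $g,h\in B$. Suppose that $\{g\ge0\}\subseteq W(\mathbb R)$ is compact and that $h>0$ on it. Then $h=\sigma_0+\sigma_1g$ for some sums of squares $\sigma_0,\sigma_1$ in $B$.*

**Lemma 2.3. (Facts on surfaces and curves)** *Let $X$ be a smooth irreducible complex projective surface.*

(i) (Zariski [22]) *If the complete linear system of a divisor $D$ on $X$ has finitely many base points, then some positive multiple of $D$ has none.*

(ii) (Hodge index theorem [7, V.1]) *There are no divisors $D_1,D_2$ on $X$ with $D_1^2>0$, $D_2^2>0$ and $D_1\cdot D_2=0$.*

(iii) (Bernstein [2]) *The number of isolated common zeros in $(\mathbb C\setminus\{0\})^2$ of two bivariate polynomials, counted with multiplicity, is at most the mixed area of their Newton polygons. Here the mixed area of a polygon with itself is twice its area.*

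We also use standard facts on Stein factorization [7, III.11], regular sequences and Castelnuovo–Mumford regularity.

## 3 Representations of positivity over unbounded sublevel sets

We begin with a criterion that reduces (1.1) to Schmüdgen's theorem on another variety.

**Proposition 3.1. (Reduction to a compact set)** *Let $f\in\mathbb R[\underline x]$ be bounded below. Let $U$ be a smooth irreducible real variety that contains $\mathbb A^n$ as an open subset and on which $f$ is regular. Let $\psi:U\to\mathbb A^r$ be a proper real morphism. Suppose that*

(i) *$\psi$ is bounded on $\{x\in\mathbb R^n:f(x)\le c\}$ for every $c$;*

(ii) *every conjugation-invariant connected component of a fibre of $\psi:U(\mathbb C)\to\mathbb C^r$ contains a real point.*

*Then $f-\mu\in\mathbf M(c-f)$ for all $c\in\mathbb R$ and all $\mu<f^*$.*

*Proof.* The ring $B$ of regular functions on $U$ is a subalgebra of $\mathbb R[\underline x]$ containing $f$. Since $\psi$ is proper, $B$ is finite over $\mathbb R[\psi_1,\dots,\psi_r]$, and $\psi$ has the Stein factorization
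$$U\xrightarrow{\ \phi\ }W=\operatorname{Spec}B\longrightarrow\mathbb A^r .$$
The map $\phi$ is surjective, and its complex fibres are the connected components of the fibres of $\psi$. The fibre over a real point of $W$ is invariant under conjugation. So (ii) gives $W(\mathbb R)=\phi(U(\mathbb R))$.

As $\mathbb R^n$ is dense in $U(\mathbb R)$, we have $f\ge f^*$ on $U(\mathbb R)$, and hence on $W(\mathbb R)$. The set $\{f\le c\}\subseteq U(\mathbb R)$ lies in the closure of $\{x\in\mathbb R^n:f(x)<c+1\}$. By (i), $\psi$ is bounded on it, so by properness it is compact. Its image under $\phi$ is $\{f\le c\}\subseteq W(\mathbb R)$, which is therefore compact. Now apply Lemma 2.2 with $g=c-f$ and $h=f-\mu$. $\square$

### 3.1 Polynomials in two variables

Let $X$ be obtained from $\mathbb P^2$ by successively blowing up real points outside $\mathbb A^2$. We call the irreducible components of $X\setminus\mathbb A^2$ *boundary curves*.

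**Lemma 3.1. (The boundary of the plane)**

(i) *Every boundary curve is a real projective line. The complex points of any connected union of boundary curves form a simply connected set.*

(ii) *A nonzero polynomial $h\ge0$ on $\mathbb R^2$ has even order along every boundary curve.*

*Proof.* By induction on the blow-ups, the boundary is a tree of real projective lines with normal crossings. A connected union of boundary curves is thus a tree of $2$-spheres, which proves (i).

Near a general real point of a boundary curve with local equation $t=0$, we have $h=t^ku$ with $u$ a unit. Nearby real points with $t\neq 0$ lie in $\mathbb R^2$, and $t$ takes both signs there. Hence $k$ is even. $\square$

The next proof combines this lemma with two classical arguments from surface theory. The first shows that a simply connected fibre is not multiple. The second applies the Hodge index theorem on a covering surface, as in Nori [17].

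**Theorem 3.1. (Representation in two variables)** *Let $f\in\mathbb R[x_1,x_2]$ be bounded below. Then $f-\mu\in\mathbf M(c-f)$ for all $c\in\mathbb R$ and all $\mu<f^*$.*

*Proof.* We may assume that $f$ is not constant. Regard $f$ as a rational map $\mathbb P^2\dashrightarrow\mathbb P^1$, and blow up real points of indeterminacy for as long as there are any. These points lie outside $\mathbb A^2$. Each blow-up lowers the self-intersection of the polar divisor, which is always a nonnegative integer, so the process stops.

Let $X$ be the resulting surface and $D$ the polar divisor of $f$ on $X$. Put $U=X\setminus\operatorname{supp}D$. The zero divisor of $f$ is linearly equivalent to $D$ and has no component in common with it. The two meet exactly at the remaining points of indeterminacy, none of which is real. Therefore $D^2\ge0$, and $f:X(\mathbb R)\to\mathbb P^1(\mathbb R)$ is continuous. In particular,

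$$f^{-1}([f^*,c])\cap X(\mathbb R)\ \text{ is a compact subset of } U(\mathbb R).\tag{3.1}$$

*Case 1: $D^2=0$.* Then $f:X\to\mathbb P^1$ is a morphism. Let $X\xrightarrow{q}C\xrightarrow{\pi}\mathbb P^1$ be its Stein factorization over $\mathbb R$, so that $q$ has connected complex fibres. A real line on which $f$ is not constant dominates the smooth curve $C$. Hence $C\cong\mathbb P^1$ over $\mathbb R$.

The set $\pi^{-1}(\infty)$ is a single complex point. Otherwise a rational function on $C$ with its only zero and its only pole in this set would pull back to a nonconstant unit of $\mathbb C[x_1,x_2]$. This point is then real, and we place it at $\infty$. So $q\in\mathbb R[x_1,x_2]$, $\pi$ is a real univariate polynomial, and $f=\pi(q)$.

We claim that $q(\mathbb R^2)=\mathbb R$. If not, we may replace $q$ by $\pm q$ plus a constant and assume $q\ge0$. By Lemma 3.1, the fibre $q^{-1}(\infty)$ is simply connected and all its components have even multiplicity. Choose an open neighbourhood $N\subseteq X(\mathbb C)$ of this fibre that deformation retracts onto it and contains no zero of $q$.

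The holomorphic function $1/q$ on $N$ has even divisor, so it has local square roots. As $N$ is simply connected, it has a global square root $\rho$. The function $\rho$ is nonconstant and has zeros, so it takes both values $\pm\delta$ for every small $\delta>0$. For small $\delta$, compactness of $X(\mathbb C)$ puts the whole fibre $q^{-1}(\delta^{-2})$ inside $N$. This fibre is then the disjoint union of the nonempty closed sets $\{\rho=\delta\}$ and $\{\rho=-\delta\}$. That contradicts its connectedness and proves the claim.

It follows that $\pi-f^*\ge0$ on $\mathbb R$. So $\pi-f^*$ is SOS, and so is $f-\mu$.

*Case 2: $D^2>0$.* By Lemma 2.3(i), some multiple $kD$ has no base points. A real basis $1,q_1,\dots,q_r$ of $H^0(X,kD)$ defines a morphism $X\to\mathbb P^r$ under which the preimage of $\mathbb A^r$ is $U$. Hence $\psi=(q_1,\dots,q_r):U\to\mathbb A^r$ is proper. The function $f$ is regular on $U$, and (3.1) gives condition (i) of Proposition 3.1.

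Suppose that (ii) fails. Let $Z$ be a conjugation-invariant connected component of a fibre, with no real point. Then $Z$ is not a single point, so it is a projective curve disjoint from $\operatorname{supp}D$. It contains no boundary curve, because boundary curves have real points. So $Z$ is the closure of $\{h=0\}\subset\mathbb C^2$ for a nonconstant squarefree real polynomial $h$ without real zeros. We may assume $h>0$ on $\mathbb R^2$.

By Lemma 3.1(ii), $h$ has even order along every irreducible curve of $X$ not contained in $Z$. The normalization of $X_{\mathbb C}$ in the quadratic extension $\mathbb C(x_1,x_2)(\sqrt h)$ is therefore an irreducible double cover, unramified outside $Z$. Resolving its singularities, which lie over $Z$, we obtain a smooth irreducible projective surface and a morphism $\tau:\widetilde X\to X_{\mathbb C}$.

By Lemma 3.1(i), this cover is trivial over $\operatorname{supp}D$. Hence $\tau^*D=D_1+D_2$, where $D_1,D_2$ have disjoint supports and $\tau_*D_i=D$. The projection formula gives
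$$D_1\cdot D_2=0,\qquad D_i^2=D_i\cdot\tau^*D=D^2>0 .$$
This contradicts Lemma 2.3(ii). So (ii) holds, and Proposition 3.1 completes the proof. $\square$

### 3.2 Quartic polynomials in three variables

Here we construct $\psi$ directly from quadratic polynomials.

**Theorem 3.2. (Representation of quartics in three variables)** *Let $f\in\mathbb R[x_1,x_2,x_3]$ have degree at most four and be bounded below. Then $f-\mu\in\mathbf M(c-f)$ for all $c\in\mathbb R$ and all $\mu<f^*$.*

*Proof.* Adding the same constant to $f$, $c$ and $\mu$, we may assume $f^*=1$. We may also assume that $f-1$ is not SOS. Put
$$F(w,x)=w^4f(x/w),\qquad H=\{w=0\}\subset\mathbb P^3 .$$
Then $F-w^4$ is nonnegative and not SOS. Every real zero of $F$ lies in $H$ and is a zero of $F-w^4$. By Lemma 2.1(ii), $F$ has finitely many zeros in $\mathbb P^3(\mathbb R)$.

*Step 1: The Hessian of $F$ has rank at least two at each real zero.* After a linear change of $x$, the zero is $(0:0:0:1)$. Nonnegativity gives
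$$F-w^4=a\,x_3^2+2b\,x_3+e,\qquad a\ge0,\quad e\ge 0,\quad b^2\le ae,$$
with forms $a,b,e$ in $(w,x_1,x_2)$ of degrees $2,3,4$. If the rank is at most one, then $a=\ell^2$ for a linear form $\ell$. It follows that $b=\ell b'$, where we take $b'=0$ if $\ell=0$. Thus
$$F-w^4=(\ell x_3+b')^2+(e-b'^2).$$
The last term is a nonnegative ternary quartic form, so it is SOS. This is a contradiction.

*Step 2: The behaviour at infinity.* Let $\zeta$ be a real zero of $F$. We work in the ring $\mathcal O_\zeta$ of convergent real power series at $\zeta$, and dehomogenize forms by a linear form in $x$ that does not vanish at $\zeta$. The zero is isolated. By Step 1 and the splitting lemma, there are real analytic coordinates $\xi,\eta,t$ at $\zeta$ in which
$$F=\xi^2+\eta^2+t^{2\kappa},\qquad\kappa\ge1 .$$
Let $\nu\in\{1,2,\dots,\infty\}$ be the order of $w(0,0,t)$. The inequality $F\ge w^4$ gives $\kappa\le2\nu$. Call $\zeta$ *asymptotic* if $\kappa=2\nu$.

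If $\kappa<2\nu$, then $w^4=o(F)$ at $\zeta$. So $f=F/w^4\to\infty$ as real points approach $\zeta$. The same holds at real points of $H$ where $F\ne0$. Consequently:

$$\text{every unbounded sequence in a sublevel set of } f \text{ accumulates at an asymptotic point.}\tag{3.2}$$

At an asymptotic point, define the ideals
$$\mathfrak a_\zeta=(\xi,\eta,w)=(\xi,\eta,t^\nu),\qquad \mathfrak b_\zeta=(\xi,\eta,w^2)=(\xi,\eta,t^{2\nu})=(\xi,\eta)+\mathfrak a_\zeta^2 .$$
Then
$$F=\xi^2+\eta^2+t^{4\nu}\in\mathfrak b_\zeta^2\subseteq\mathfrak a_\zeta^2.\tag{3.3}$$
The ideals $\mathfrak a_\zeta$ have finite colength. They define a finite, possibly empty, subscheme $Y$ of the plane $H$. Let $s$ be its length. The local rings of $Y$ have the form $\mathbb R[t]/(t^\nu)$, so every complex subscheme of $Y$ is real.

*Step 3: We have $s\le4$, and no line meets $Y$ in length three or more.* Suppose that a smooth curve in $H$ meets $Y$ in length $k$. By (3.3), $F$ vanishes on this curve identically or has at least $2k$ zeros on it, counted with multiplicity.

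A line meeting $Y$ in length at least two is real, being spanned by a real subscheme. If the length were at least three, the quartic $F$ would vanish on this line and have infinitely many real zeros. So no such line exists.

Next consider a real conic containing a subscheme of $Y$ of length $k\ge4$. If it is smooth, it has a real point, and hence infinitely many. If it is a pair of lines, possibly equal, then comparing orders in $t$ shows that the lengths in which the two lines meet $Y$ add up to at least $k$. In that case $k=4$, both lengths are two, and both lines are real. In either case,

$$F\text{ does not vanish identically on the conic.}\tag{3.4}$$

If $s\ge5$, some real conic contains a subscheme of $Y$ of length five. By the above it is smooth. Then $F$ has at least $10>8$ zeros on it, so $F$ vanishes on it identically, contrary to (3.4). Hence $s\le4$.

*Step 4: There are real quadratic forms $Q_1,\dots,Q_r$ in $(w,x)$ such that $w,Q_1,\dots,Q_r$ cut out the scheme $Y$, and $Q_j\in\mathfrak b_\zeta$ for all $j$ and all asymptotic $\zeta$.*

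Suppose first that $s\le3$. Then the linear forms in $x$ map onto $\bigoplus_\zeta\mathcal O_\zeta/\mathfrak a_\zeta$. This is automatic for $s\le2$, and for $s=3$ it holds because $Y$ lies on no line. The ideal sheaf of $Y$ in $H$ is therefore $2$-regular. So it is generated by real quadratic forms $P_1(x),\dots,P_r(x)$.

At each asymptotic $\zeta$, write $P_j\equiv\theta_{j\zeta}w\pmod{(\xi,\eta)}$. Choose a linear form $\ell_j$ with $\ell_j\equiv-\theta_{j\zeta}\pmod{\mathfrak a_\zeta}$ for all $\zeta$. Then
$$Q_j:=P_j+w\ell_j\in(\xi,\eta)+w\,\mathfrak a_\zeta\subseteq\mathfrak b_\zeta .$$

Now suppose that $s=4$. Choose two independent real conics $P_1,P_2$ through $Y$. They have no common factor. Indeed, if $P_j=\ell\ell_j$ for $j=1,2$, then $\ell_1=\ell_2=0$ is a reduced point, and the line $\ell=0$ meets $Y$ in length at least three. By Bézout's theorem, $Y$ is the complete intersection of $w,P_1,P_2$.

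Powers of a complete intersection ideal are unmixed, and hence saturated. So (3.3) shows that $F$ lies in the homogeneous ideal $(w,P_1,P_2)^2$. That is,
$$F=A(P_1,P_2)+2w(\ell_1P_1+\ell_2P_2)+w^2G_0,$$
where $A$ is a binary quadratic form, the $\ell_j$ are linear and $G_0$ is quadratic. By (3.4), $A$ is not divisible by a real linear form. As $F\ge0$, the form $A$ is positive definite. After changing the basis $P_1,P_2$, we may assume $A=P_1^2+P_2^2$. With $Q_j=P_j+w\ell_j$ we obtain
$$F=Q_1^2+Q_2^2+w^2G$$
for a quadratic form $G$.

Fix $\zeta$, and put $\mathfrak a=\mathfrak a_\zeta$ and $\Lambda=\mathcal O_\zeta/\mathfrak a$. Both $(\xi,\eta,w)$ and $(Q_1,Q_2,w)$ are regular sequences generating $\mathfrak a$. So $\bigoplus_k\mathfrak a^k/\mathfrak a^{k+1}$ is the polynomial ring $\Lambda[\bar\xi,\bar\eta,\bar w]$, and $\bar Q_1,\bar Q_2,\bar w$ form a $\Lambda$-basis of its linear part. Since $t^{4\nu}\in\mathfrak a^3$, in this ring we have
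$$\bar\xi^2+\bar\eta^2=\bar Q_1^2+\bar Q_2^2+\bar G\,\bar w^2,\qquad \bar G\in\Lambda .$$
Let $\theta_j\in\Lambda$ be the coefficient of $\bar w$ in $\bar Q_j$. Differentiating with respect to $\bar w$ gives
$$0=\theta_1\bar Q_1+\theta_2\bar Q_2+\bar G\,\bar w .$$
Hence $\theta_1=\theta_2=0$. This says that $Q_j\in(\xi,\eta)+\mathfrak a^2=\mathfrak b_\zeta$.

*Step 5: Application of Proposition 3.1.* Put $q_j(x)=Q_j(1,x)$. Let $U\subseteq\mathbb P^3\times\mathbb A^r$ be the closure of the graph of $q=(q_1,\dots,q_r)$, and let $\psi:U\to\mathbb A^r$ be the projection. Then $\psi$ is proper, and the part of $U$ over $\mathbb A^3$ is isomorphic to $\mathbb A^3$. At a point of $U$ with $w=0$, all the $Q_j$ vanish. So such a point lies over an asymptotic point $\zeta$.

Near $\zeta$ write $Q_j=\alpha_j\xi+\beta_j\eta+\gamma_jw^2$. The $Q_j$ and $w$ generate $\mathfrak a_\zeta$, and $\xi,\eta,w$ generate it minimally. Hence the $r\times2$ matrix $(\alpha_j,\beta_j)$ has rank two on a small complex neighbourhood $N$ of $\zeta$. With $u=\xi/w^2$ and $v=\eta/w^2$, we have $q_j=\alpha_ju+\beta_jv+\gamma_j$. These formulas identify the part of $U(\mathbb C)$ over $N$ with the closure of the graph of $(u,v)$ in $N\times\mathbb C^2$.

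Consider the closed set
$$V=\{\xi=w^2u,\ \eta=w^2v\}\subseteq N\times\mathbb C^2 .$$
It is the union of that graph and $\{\zeta\}\times\mathbb C^2$. Along the latter set, the two equations have differentials $d\xi$ and $d\eta$. So $V$ is a smooth threefold in which $\{\zeta\}\times\mathbb C^2$ is nowhere dense. Thus $V$ is the closure of the graph, and $U$ is smooth. By (3.3), $f=F/w^4$ is a polynomial in $u,v$ with holomorphic coefficients. Hence $f$ has no poles on $U$ and is regular there.

At real points near $\zeta$, the membership $Q_j\in\mathfrak b_\zeta$ and (3.3) give $Q_j^2\le CF$ for a constant $C$. That is, $q_j^2\le Cf$. Together with (3.2), this proves condition (i).

Finally, let $Z$ be a conjugation-invariant connected component of $\psi^{-1}(y)$. Then $y$ is real. If $Z\subseteq\mathbb C^3$, then $Z$ is a compact connected algebraic set, hence a single point, and this point is real. Otherwise $Z$ contains a point $(\zeta,y)$ with $\zeta$ asymptotic, and this point is real too. So condition (ii) holds. $\square$

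## 4 Nonnegative polynomials with no representation

Consider the Motzkin form and the Choi–Lam form
$$f_M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2,$$
$$f_{CL}=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4 .$$
Both have minimum zero. The Motzkin polynomial $m(x,y)=f_M(x,y,1)$ is not SOS, and its real zeros are the four points $(\pm1,\pm1)$; see [19] for these examples. We have
$$f_M(sx,sy,s)=s^6m(x,y),\qquad f_{CL}(sx,sy,sxy,s)=s^4m(x,y).\tag{4.1}$$

It is proved in [3] that no odd power of $f_M$ or $f_{CL}$ is SOS. The multipliers in (1.1) are arbitrary, so we need the following rigidity statement.

**Lemma 4.1. (Polynomials dominated by a power of $m$)** *Let $0\ne h\in\mathbb R[x,y]$ and $\alpha\in\mathbb R$. Suppose that $|h|\le Cm^\alpha$ wherever $m>0$. Then $\alpha$ is a nonnegative integer and $h$ is a constant multiple of $m^\alpha$.*

*Proof.* The Newton polygon $\Delta$ of $m$ has vertices $(0,0),(4,2),(2,4)$ and area $6$. Minkowski summands of a triangle are homothetic to it, and $m(0,0)\neq0$. So a proper real factor of $m$ would have Newton polygon $\frac12\Delta$. Because of the vertex $(2,1)$, such a factor would change sign and have infinitely many real zeros. Hence $m$ is irreducible over $\mathbb R$.

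Dividing $h$ by a power of $m$ and lowering $\alpha$ accordingly, we may assume that $h$ and $m$ are coprime. We must show that $\alpha=0$ and that $h$ is constant.

Suppose $\alpha>0$. Compare growth as $t\to\infty$ along the curves $(at^i,bt^j)$, with $(i,j)\in\mathbb Z^2$ and generic real $a,b$. This shows that the Newton polygon of $h$ lies in $\alpha\Delta$. By Lemma 2.3(iii), $h$ and $m$ have at most $12\alpha$ common zeros in the torus.

At each point $(\pm1,\pm1)$, $m$ vanishes to order two, so $h$ vanishes to order at least $2\alpha$. The intersection multiplicity there is at least $4\alpha$. This gives $16\alpha\le12\alpha$, which is impossible.

So $\alpha\le0$. On every line through the origin other than the axes, $m\to\infty$. Hence $h$ is bounded, and therefore constant, on each such line. Thus $h$ is a nonzero constant, which forces $\alpha=0$. $\square$

**Theorem 4.1. (Absence of representations)** *Let $f$ be $f_M$ or $f_{CL}$. Then $f-\mu\notin\mathbf M(c-f)$ for all $c>0$ and all $\mu\in\mathbb R$.*

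*Proof.* Suppose otherwise. By (4.1), there is an identity
$$g-\mu=\sum_ia_i^2+(c-g)\sum_ib_i^2\quad\text{in }\mathbb R[s,x,y],\tag{4.2}$$
where $g=s^em(x,y)$ and $e\in\{4,6\}$. It shows that every $a_i$ and $b_i$ is bounded on $S=\{g\le c/2\}$.

Let $\sum_jh_j(x,y)s^j$ be any polynomial bounded on $S$. The set $S$ is mapped into itself by $s\mapsto\lambda s$ for $|\lambda|\le1$. Interpolating in $\lambda$ shows that each term $h_js^j$ is bounded on $S$. Taking $s=(c/2m)^{1/e}$ gives $|h_j|\le Cm^{j/e}$ wherever $m>0$. By Lemma 4.1, each nonzero term is a constant multiple of a power of $g$.

So all the $a_i$ and $b_i$ lie in $\mathbb R[g]$, and (4.2) is an identity between univariate polynomials in $g$. Substituting for $g$ a number smaller than $\min\{\mu,c\}$ makes the left side negative and the right side nonnegative. This is a contradiction. $\square$

## 5 Convergence of the hierarchies without coercivity

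For $c>f^*$, the dense hierarchy of [12] for the unconstrained problem is
$$f_k^*=\sup\{\mu:\ f-\mu=\sigma_0+\bar\sigma(c-f),\ \ \sigma_0,\bar\sigma\in\Sigma^2[\underline x]\},$$
where both summands have degree at most $2k$, and $\sup\emptyset=-\infty$. We have $f_k^*\le f_{k+1}^*\le f^*$.

**Theorem 5.1. (Convergence of the dense hierarchy)** *Let $n\ge1$ and let $d\ge2$ be even. The following statements are equivalent.*

(a) *For every $f\in\mathbb R[x_1,\dots,x_n]$ of degree at most $d$ that is bounded below, and every $c>f^*$, we have $\lim_{k\to\infty} f_k^*=f^*$.*

(b) *$n\le2$, or $d=2$, or $(n,d)=(3,4)$.*

*If (b) fails, there is such an $f$, with attained minimum $0$, for which $f_k^*=-\infty$ for all $k$ and all $c>0$.*

*Proof.* If $n=1$ or $d=2$, then $f-f^*$ is SOS. The other cases of (b) are covered by Theorems 3.1 and 3.2.

If (b) fails, then either $n\ge3$ and $d\ge6$, or $n\ge4$ and $d\ge4$. Take $f=f_M$ or $f=f_{CL}$, respectively. Setting the unused variables to zero in a representation would contradict Theorem 4.1. $\square$

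We turn to the sparse hierarchy of [11]. Let $I_1,\dots,I_p$ cover $\{1,\dots,n\}$, with no $I_l$ contained in another. Assume the *running intersection property*: for each $l<p$, the set $I_{l+1}\cap(I_1\cup\dots\cup I_l)$ lies in some $I_s$ with $s\le l$.

Let $f=\sum_{l=1}^pf^l$, where $f^l$ is a nonnegative polynomial in the variables $\underline{x_l}=(x_i)_{i\in I_l}$. For $c>f^*$ put
$$\bar f_k^*=\sup\Big\{\mu:\ f-\mu=\sum_{l=1}^p\big(\sigma_{0l}+\bar\sigma_l(c-f^l)\big),\ \ \sigma_{0l},\bar\sigma_l\in\Sigma^2[\underline{x_l}]\Big\},$$
where all summands have degree at most $2k$. Since the blocks are nonnegative, $f(x)\le c$ implies $f^l(x)\le c$ for every $l$. Hence $\bar f_k^*\le f^*$.

**Theorem 5.2. (Convergence of the sparse hierarchy)** *Let $I_1,\dots,I_p$ be as above, and let $d\ge2$ be even. The following statements are equivalent.*

(a) *For all nonnegative $f^l\in\mathbb R[\underline{x_l}]$ of degree at most $d$, and every $c>f^*$, we have $\lim_{k\to\infty}\bar f_k^*=f^*$.*

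(b) *Either $d=2$, or the sets $I_l$ are pairwise disjoint and every pair $(|I_l|,d)$ satisfies (1.2).*

*Proof.* Assume (b). If $d=2$, then $f-f^*=(1,x)^TA(1,x)$ with $A$ positive semidefinite. The matrix $A$ is supported on the chordal pattern with cliques $\{0\}\cup I_l$. By [1], it is a sum of positive semidefinite matrices, each supported on one clique. So $\bar f_1^*=f^*$.

If the blocks are disjoint, then $f^*=\sum_l\inf f^l$. As the blocks are nonnegative, $c>\inf f^l$ for each $l$. We apply Theorem 5.1 to each block and add the representations.

Now assume (a), with $d\ge4$. If some pair $(|I_l|,d)$ violates (1.2), place $f_M$ or $f_{CL}$ in that block and set the other blocks to zero. Every sparse representation is then a dense one, and Theorem 4.1 gives $\bar f_k^*=-\infty$. This contradicts (a).

Suppose finally that two index sets meet. The running intersection property provides a tree on the blocks in which the blocks containing any given variable form a subtree. So two adjacent sets $I_a,I_b$ meet. Choose variables $x,y,z$ indexed in $I_a\setminus I_b$, $I_a\cap I_b$ and $I_b\setminus I_a$, respectively. The blocks containing $x$ and those containing $z$ lie on opposite sides of the edge $ab$. Hence no block contains both.

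We use a variant of an example of Nie and Demmel [16]. Take
$$f^a=(xy-1)^2+x^2,\qquad f^b=y^2z^2+(z-1)^2,$$
and set the other blocks to zero. Then
$$\min_xf^a=\frac1{1+y^2},\qquad\min_zf^b=\frac{y^2}{1+y^2},$$
so $f^*=1<c$.

In a sparse representation of $f-\mu$, set all other variables to zero. This gives $f-\mu=A(x,y)+B(y,z)$, where $A\ge0$ on $\{f^a\le c\}$ and $B\ge0$ on $\{f^b\le c\}$. The polynomial $h=A-f^a=f^b-\mu-B$ depends only on $y$. Evaluating at the minimizing $x$ and $z$ yields
$$-\frac1{1+y^2}\le h(y)\le\frac{y^2}{1+y^2}-\mu\qquad\text{for all }y\in\mathbb R .$$
So $h$ is bounded, hence constant. Letting $y\to\infty$ on the left and taking $y=0$ on the right gives $0\le h\le-\mu$. Thus $\bar f_k^*\le0<f^*$ for all $k$, which contradicts (a). $\square$

## 6 Examples

**Example 6.1. (The gain of one variable)** Consider $m(x,y)=f_M(x,y,1)$ and $f_{CL}(x_1,x_2,x_3,1)$. Both equal $1$ on the coordinate axes, so their sublevel sets are unbounded for $c\ge1$. By Theorem 5.1, the dense hierarchy converges to $0$ for both, for every $c>0$. For their homogenizations, Theorem 4.1 shows that every relaxation is infeasible.

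**Example 6.2. (The inequality $\mu<f^*$ is needed in Theorem 3.1)** Let $h$ be a product of seven pairwise non-proportional real linear forms in $x,y$. Let $f=h^2m$, so that $f^*=0$. Suppose that $f=\sigma_0+\bar\sigma(c-f)$ with $c>0$ and with $\sigma_0,\bar\sigma$ SOS.

Both multipliers vanish on the seven lines, so every polynomial squared in them is divisible by $h$. Dividing by $h^2$ gives $m\equiv\sum_ia_i^2\pmod h$. Each $a_i$ has degree at most three on each line. Its homogeneous parts of higher degree are therefore multiples of $h$ and may be dropped. Then $m-\sum_ia_i^2$ is a multiple of $h$ of degree at most six, so it is zero. This is impossible, since $m$ is not SOS.

**Example 6.3. (Theorem 3.1 does not extend to quadratic modules with constraints)** Consider $f=x_1x_2$ on $\mathbb R^2_+$. The following degree obstruction is of a standard kind (compare [15]). Suppose that, for some $c>0$ and some SOS multipliers,
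$$x_1x_2-\mu=\sigma_0+\sigma_1x_1+\sigma_2x_2+\bar\sigma(c-x_1x_2).$$
Every term on the right is bounded on $\{x\ge0,\ x_1x_2\le c/2\}$. This set is invariant under $(x_1,x_2)\mapsto(\lambda x_1,x_2/\lambda)$ for $\lambda>0$. So every term is a polynomial in $x_1x_2$.

In particular, $\sigma_ix_i$ is even for $i=1,2$. Hence $\sigma_i(x)+\sigma_i(-x)=0$, and so $\sigma_1=\sigma_2=0$. Evaluating the identity at a point with $x_1x_2<\min\{\mu,c\}$ gives a contradiction.

The representation is restored if products of constraints are allowed. Let $f\in\mathbb R[x_1,x_2]$ be bounded below on $\mathbb R^2_+$, and let $\mu<\inf_{\mathbb R^2_+}f$. Apply Theorem 3.1 to $f(s^2,t^2)$ and average over the sign changes of $s$ and $t$. This gives
$$f-\mu=\sum_{e\in\{0,1\}^3}\sigma_e\,x_1^{e_1}x_2^{e_2}(c-f)^{e_3},\qquad\sigma_e\in\Sigma^2[\underline x].$$
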